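\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Precise Critical Line and Sharp Limits of Universality in Random Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the critical connectivity $K_c$ of Random Threshold Networks with Poissonian connectivity, random weights $\pm1$ and independent non-positive integer thresholds. The additive error is $O(K_c^{-1/2})$, uniformly over all such threshold distributions. Rohlf proposed that $K_c\sim h^2/(2\ln h)$ for large mean absolute threshold $h$ whenever the variance grows like $h^\beta$ with $\beta<2$. We give a necessary and sufficient condition for this law, and show that a bound $v\ge1$ on the variance guarantees it exactly when $v\le(1+o(1))h\sqrt{\pi\ln h}$. For $1<\beta<2$ the proposal is false: the smallest possible $K_c$ is asymptotic to $(\pi/2)h^{4-2\beta}$. Last, we prove that $K_c$ is also the freezing point of large quenched networks. Below $K_c$, an initial state chosen independently of the network reaches an attractor whose period and number of non-frozen sites are bounded in probability. Above $K_c$, starting from a random state, a positive expected fraction of sites still changes after any fixed time. For uniform or Poisson thresholds this fraction jumps at $K_c$ to a value that tends to one as $h\to\infty$.
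\end{abstract}

\maketitle

\section{Introduction}
Genes and neurons are often modeled as binary switches wired together at random. Since Kauffman introduced Random Boolean Networks \cite{Kauffman}, a central question has been where such systems pass from ordered to chaotic dynamics. The annealed approximation of Derrida and Pomeau \cite{DP} places the transition where one flipped site damages, on average, one site in the next step. For a quenched network, whose wiring stays fixed, the approximation is exact over short times because neighborhoods are trees \cite{DW,HN}. Lynch \cite{Lynch} and Seshadhri {\em et al.} \cite{Sesh} proved the damage criterion for broad classes of rules, over times logarithmic in the network size. Long-time order is usually derived by growing a frozen core from the sites with constant rules \cite{Flyvbjerg,Lynch,Marcus}. M\"oller and Drossel \cite{MD} observed that this construction can stall even though simulations show freezing.

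In Random Threshold Networks (RTN), each site compares a signed sum of its inputs with a threshold. Their annealed phase diagrams were studied in Refs.~\cite{Kurten,RB,Nakamura,Szejka}. The work closest to ours is that of Rohlf \cite{Rohlf}, who let the thresholds vary from site to site. For Poissonian connectivity and mean absolute threshold $h\to\infty$, he obtained from a Gaussian approximation the law
\begin{equation}\label{law}
K_c\sim L:=\frac{h^2}{2\ln h}.
\end{equation}
He argued that it holds for every threshold distribution whose variance is of order $h^\beta$ with $\beta<2$.

We improve this result in three ways. First, in the same model, we locate $K_c$ for every threshold distribution up to an additive error that vanishes as $K_c$ grows (Theorems \ref{uniform} and \ref{general}). By comparison, the error of Eq.~(\ref{law}) is of order $h^2\ln\ln h/\ln^2h$ already for uniform thresholds.

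Further, we find the exact range of validity of Eq.~(\ref{law}), and the smallest $K_c$ compatible with a bound on a central moment (Theorem \ref{universal}). Universality holds for $\beta\le1$ and fails for every $1<\beta<2$.

Last, we show that the annealed line is the freezing line of the quenched dynamics (Theorem \ref{quenched}). For initial states independent of the network, we control the attractors throughout the ordered phase, including the range where the frozen core construction fails. This part allows any in-degree distribution of finite mean, and correlations between the in-degree and the threshold of a site.

\section{Random Threshold Networks}\label{model}
There are $N$ sites with states $\sigma_i=\pm1$, updated in parallel by
\begin{equation}
\sigma(t+1)=F(\sigma(t)),\qquad
F_i(x)=\mathrm{sgn}\Big(\sum_{j=1}^Nc_{ij}x_j-H_i\Big),
\end{equation}
with $\mathrm{sgn}(0)=-1$. The integer $H_i\ge0$ is the absolute threshold, written $|h_i|$ in Ref.~\cite{Rohlf}.

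Independently for each site $i$, we draw its in-degree and threshold $(k_i,H_i)$ from a distribution $\rho_N$. We then choose $k_i$ distinct inputs uniformly among all $N$ sites, and give them independent uniform weights $c_{ij}=\pm1$. All other weights vanish. We assume that $\rho_N$ converges to a distribution $\rho$, and that the mean in-degree converges to the mean in-degree $K<\infty$ of $\rho$. The pair $(k,H)$ has distribution $\rho$ unless stated otherwise.

We call the network {\em Poissonian} if $k$ is Poisson distributed and independent of $H$. This covers the ensemble of Ref.~\cite{Rohlf}, where each weight is non-zero with probability $K/N$. Sections \ref{secA}--\ref{secC} concern Poissonian networks. The limit $N\to\infty$ is always taken first.

\section{Calculating the critical line}
\subsection{Uniform threshold}\label{secA}
Let $S_n$ be a sum of $n$ independent uniform signs. Flipping one input changes the output of a site with threshold $m$ exactly when the other inputs sum to $m$ or $m+1$. For in-degree $k\ge1$, this has probability
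\begin{equation}
p_s(k,m)=\PP(S_{k-1}\in\{m,m+1\}).
\end{equation}
Put $p_s(0,m)=0$. A site of in-degree $k$ reads a given site with probability $k/N$. Hence the expected damage one step after a single flip tends to
\begin{equation}\label{dgeneral}
\bar d=\E[k\,p_s(k,H)].
\end{equation}
For Poisson distributed $k$ we have $\PP(S_k=m)=P_K(m):=e^{-K}I_m(K)$, where $I_m$ is the modified Bessel function. In a Poissonian network, therefore,
\begin{equation}\label{dbessel}
\bar d(K)=K\,\E\,q_K(H),\qquad q_K(m)=P_K(m)+P_K(m+1).
\end{equation}
This is the damage function of Ref.~\cite{Rohlf}, Eqs.~(10)--(12), with the sum over $k$ carried out. The following two properties are derived in Appendix \ref{appA}.

\begin{lemma}\label{kernel}
For every integer $m\ge0$, the function $\sqrt K\,q_K(m)$ increases strictly from $0$ to $\sqrt{2/\pi}$ on $0<K<\infty$. Uniformly in $m\ge0$ and $K\ge1$, with $z=(m+\frac12)^2/K$,
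\begin{equation}\label{edgeworth}
q_K(m)=\sqrt{\frac2{\pi K}}\;e^{-z/2}\Big(1+\frac{z^2-3z}{24K}\Big)+O(K^{-5/2}).
\end{equation}
\end{lemma}

Thus $\bar d(K)$ increases strictly from $0$ to $\infty$ for every threshold distribution. The critical connectivity $K_c$ is the unique solution of $\bar d(K_c)=1$.

\begin{theorem}\label{uniform}
In a Poissonian network with $H\equiv h$, let $w>0$ solve $we^w=\frac2\pi(h+\frac12)^2$. Then, as $h\to\infty$,
\begin{equation}\label{lambert}
K_c=\frac{(h+\frac12)^2}{w}-\frac{w(w-3)}{12(w+1)}+O\Big(\frac{\sqrt{\ln h}}h\Big).
\end{equation}
\end{theorem}

This is a special case of Theorem \ref{general} below. Since $w=2\ln h-\ln(\pi\ln h)+o(1)$, it gives $K_c-L\sim h^2\ln\ln h/(4\ln^2h)$. At $h=100$, the explicit terms of Eq.~(\ref{lambert}) add up to about $1475$, whereas $L\approx1086$.

\subsection{Arbitrarily distributed thresholds}\label{secB}
For a general threshold distribution, define
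\begin{equation}
G_j(K)=\sqrt{\frac{2K}\pi}\;\E\big[Z^je^{-Z/2}\big],\qquad Z=\frac{(H+\frac12)^2}K .
\end{equation}
Averaging Eq.~(\ref{edgeworth}) gives, for $K\ge1$ and with absolute constants,
\begin{equation}\label{dG}
\bar d(K)=G_0(K)+\frac{G_2(K)-3G_1(K)}{24K}+O(K^{-3/2})=G_0(K)+O(K^{-1/2}).
\end{equation}
The ratio $G_0(K)/\sqrt K$ increases to $\sqrt{2/\pi}$. So the scaling equation $G_0(K_0)=1$ has a unique solution, and $K_0>\pi/2$.

\begin{theorem}\label{general}
For a Poissonian network with any distribution of $H$ on $\{0,1,2,\dots\}$,
\begin{equation}\label{main}
K_c=K_0-\frac{G_2(K_0)-3G_1(K_0)}{12\,[1+G_1(K_0)]}+O(K_0^{-1/2}).
\end{equation}
The second term is $O(1+\ln K_0)$. Both implied constants are absolute.
\end{theorem}

No moment of $H$ needs to be finite. The proof is in Appendix \ref{appB}.

\subsection{Range of universal scaling}\label{secC}
Now consider a family of threshold distributions indexed by the mean $h=\E H\to\infty$. The argument of Ref.~\cite{Rohlf} adds the threshold variance to the variance of the input sum. This misses rare sites with low thresholds. A fraction $\eta$ of sites with $H=0$ adds only about $\eta h^2$ to the variance, but it contributes about $\eta\sqrt{2K/\pi}$ to the damage. The next theorem shows that, under a moment bound, this is the worst that can happen.

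\begin{theorem}\label{universal}
For Poissonian networks the following hold as $h\to\infty$.

(a) Every family satisfies $\limsup K_c/L\le1$. The law $K_c\sim L$ holds if and only if $\limsup T(s)\le1$ for every fixed $s>1$, where
\begin{equation}
T(s)=\frac h{\sqrt{\pi\ln h}}\;\E\Big[h^{-s(H+1/2)^2/h^2}\Big].
\end{equation}

(b) Fix $r>1$, let $1\le M=M(h)=o(h^r)$, and put
\begin{equation}
K_*=\min\Big\{\frac{h^2}{2\ln h},\ \frac\pi2\,\frac{h^{2r}}{M^2}\Big\}.
\end{equation}
Every family with $\E|H-h|^r\le M$ has $\liminf K_c/K_*\ge1$, and some such family has $K_c\sim K_*$. For any $M(h)\ge1$, the bound $\E|H-h|^r\le M$ therefore guarantees $K_c\sim L$ if and only if
\begin{equation}\label{sharp}
\limsup_{h\to\infty}\frac M{h^{r-1}\sqrt{\pi\ln h}}\le1 .
\end{equation}

(c) Suppose that $\E e^{-\theta(H-h)}\le Ce^{\theta^2v/2}$ for all $\theta\ge0$, with $C$ fixed and $v=o(L)$. Then $K_c\sim L$. The law fails for Gaussian thresholds of variance $\sim cL$, rounded to non-negative integers, for every fixed $0<c<1$.
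\end{theorem}

The proof is in Appendix \ref{appC}. Take $r=2$ and $M=h^\beta$. For $0\le\beta\le1$, which includes Poisson thresholds, Eq.~(\ref{law}) holds. For $1<\beta<2$, the extremal family has variance $\sim h^\beta$ and
\begin{equation}
K_c\sim\frac\pi2\,h^{4-2\beta}.
\end{equation}
For $\beta>3/2$ this is even sublinear in $h$. Higher moments restore the proposed range step by step: a bound $\E|H-h|^r=O(h^{r\beta/2})$ suffices exactly when $\beta\le2-2/r$. For distributions with Gaussian lower tails, part (c) goes beyond every $\beta<2$.

\subsection{Quenched dynamics and correlations between $k$ and $H$}\label{secD}
So far, $K_c$ has been defined by a single time step. We now follow a fixed network for all times, and allow any distribution $\rho$ as in Sec.~\ref{model}.

Starting from a uniformly random state, let $U_N(t)$ be the expected fraction of sites that change their state at least once after time $t$. To bound it, take a site with $(k,H)$ drawn from $\rho$. Declare each input {\em free} independently with probability $u$, and fix the others to independent uniform signs. Let $B(u)$ be the probability that the output depends on the free inputs. This is the analogue of Flyvbjerg's map \cite{Flyvbjerg}.

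\begin{theorem}\label{quenched}
Consider the ensemble of Sec.~\ref{model}, with $\bar d$ given by Eq.~(\ref{dgeneral}).

(a) If $\bar d>1$, then $B$ has a smallest positive fixed point $u_*$, and $\liminf_{N\to\infty}U_N(t)\ge u_*$ for every fixed $t$.

(b) If $\bar d<1$, then $\lim_{t\to\infty}\limsup_{N\to\infty}U_N(t)=0$. Moreover, choose any two initial states independently of the network. Let $n_\infty$ be the number of sites that are not constant on the union of the two attractors reached. Then, for every $n\ge1$,
\begin{equation}\label{tight}
\limsup_{N\to\infty}\PP(n_\infty\ge n)\le\frac{\kappa^n}{1-\kappa},\qquad\kappa=\bar d\,e^{1-\bar d}<1 .
\end{equation}

(c) For a Poissonian family with $\E|H-h|^r=o(h^{r-1}\sqrt{\ln h})$ for some fixed $r>1$, we have $u_*\to1$ as $h\to\infty$, uniformly in $K_c<K\le2K_c$.
\end{theorem}

The three parts are proved in Appendices \ref{appD}, \ref{appE} and \ref{appF}. In part (b), both periods are at most $2^{n_\infty}$, and the two trajectories eventually differ in at most $n_\infty$ sites. Part (c) covers uniform and Poisson thresholds. For large $h$, the fraction of sites that keep changing thus jumps at $K_c$ from zero to almost one.

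Part (b) cannot be obtained by growing a core from constant rules. As $N\to\infty$, that procedure leaves a fraction $B^t(1)$ of sites undetermined after $t$ rounds. For $H\equiv h\to\infty$ and $K=3h\ll K_c$, Eq.~(\ref{BX}) below and Chebyshev's inequality give $B(1/2)\to1$. Since $B$ is increasing, all iterates $B^t(1)$ then stay above $B(1/2)$.

Reference \cite{Rohlf} found that the average $K\,\E\,p_s(k+1,H)$ gives wrong predictions when $k$ and $H$ are correlated. For independently drawn sites, Theorem \ref{quenched} shows that the joint distribution of $k$ and $H$ still determines the transition. The correct quantity is Eq.~(\ref{dgeneral}), the mean sensitivity used in Refs.~\cite{Lynch,Sesh}, which weights each site by its in-degree.

\section{Discussion}
For Poissonian RTN, the critical line is fixed up to a logarithmic shift by one Gaussian average over the thresholds, and Eq.~(\ref{main}) supplies the shift. This average is sensitive to the lower tail of the distribution. Mean and variance therefore determine the leading behavior of $K_c$ only up to variances $(1+o(1))h\sqrt{\pi\ln h}$. Beyond that, a vanishing fraction of easily activated sites can set the critical point. The same line governs the freezing of the quenched network.

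Two questions remain open here. Theorem \ref{quenched} says nothing about $\bar d=1$. Also, its chaotic part takes $N\to\infty$ at fixed $t$, so, unlike its ordered part, it does not describe the attractor that a finite network finally reaches.

\appendix
\section{Derivation of the damage function}\label{appA}
We prove Lemma \ref{kernel}. We use the standard facts \cite{DLMF} that, for $K>0$ and integers $m\ge0$,
\[
I_m'=I_{m+1}+\frac mKI_m,\qquad I_{m+1}'=I_m-\frac{m+1}KI_{m+1},\qquad I_m>I_{m+1}>0,
\]
and $I_m(K)=\frac1{2\pi}\int_{-\pi}^\pi e^{K\cos\theta}\cos(m\theta)\,d\theta$. The recurrences give $K\partial_Kq_K(m)=mP_K(m)-(m+1)P_K(m+1)$. Hence
\begin{equation}
\partial_K\big[\sqrt K\,q_K(m)\big]=\frac{m+\frac12}{\sqrt K}\,\big[P_K(m)-P_K(m+1)\big]>0 .
\end{equation}

Equation (\ref{edgeworth}) is an Edgeworth expansion. With $a=m+\frac12$, the integral formula gives
\begin{equation}
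q_K(m)=\frac1\pi\int_{-\pi}^\pi\cos(a\theta)\cos(\theta/2)\,e^{-K(1-\cos\theta)}\,d\theta .
\end{equation}
Put $\psi=K(\cos\theta-1+\theta^2/2)$. Then $0\le\psi\le K\theta^4/24$, $\psi=K\theta^4/24+O(K\theta^6)$ and $|e^\psi-1-\psi|\le\psi^2e^\psi/2$. Also, $1-\cos\theta\ge\theta^2/5$ for $|\theta|\le\pi$. It follows that
\[
\cos(\theta/2)\,e^{-K(1-\cos\theta)}=e^{-K\theta^2/2}\Big(1-\frac{\theta^2}8+\frac{K\theta^4}{24}\Big)+O\big((\theta^4+K\theta^6+K^2\theta^8)\,e^{-K\theta^2/5}\big).
\]
The error integrates to $O(K^{-5/2})$, whatever the value of $a$. Extending the main integral to the real line costs an exponentially small amount. We have
\[
\frac1\pi\int_{-\infty}^\infty\cos(a\theta)\,e^{-K\theta^2/2}\,d\theta=\sqrt{\frac2{\pi K}}\,e^{-z/2}.
\]
Differentiation in $a$ shows that inserting $\theta^2$ multiplies this by $(1-z)/K$, and inserting $\theta^4$ multiplies it by $(z^2-6z+3)/K^2$. Collecting terms gives Eq.~(\ref{edgeworth}), and with it the limit as $K\to\infty$. The limit as $K\to0$ follows from $q_K\le1$.

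\section{Solution of the scaling equation}\label{appB}
We prove Theorem \ref{general}. All constants in this appendix are absolute. Differentiation gives
\begin{equation}\label{Gprime}
G_j'=\frac{(1-2j)G_j+G_{j+1}}{2K}.
\end{equation}
Let $K\ge1$ and $\ell=6+2\ln K$. For $j\le2$, the function $z^{j+1}e^{-z/2}$ decreases on $z\ge\ell$, and is at most $\ell^3/K$ there. Splitting the expectation at $Z=\ell$ yields
\begin{equation}\label{Gstep}
G_{j+1}\le\ell\,G_j+C,\qquad j=0,1,2 .
\end{equation}
Write Eq.~(\ref{main}) as $K_c=K_0+x_0+O(K_0^{-1/2})$. The case $j=1$ of Eq.~(\ref{Gstep}) shows that $x_0=O(1+\ln K_0)$.

Suppose first that $K_0\ge K_1$, a large constant, and consider the window $|K-K_0|\le\ln^2K_0$. By Eqs.~(\ref{Gprime}) and (\ref{Gstep}), the derivative of $\ln(1+G_0)$ is $O(\ln K_0/K_0)$ there. So $G_0=O(1)$ in the window, and $G_j=O(\ln^jK_0)$ for $j\le3$. By Eq.~(\ref{Gprime}) again, both $G_0''$ and the derivative of $(G_2-3G_1)/K$ are $O(\ln^3K_0/K_0^2)$. Taylor expansion of Eq.~(\ref{dG}) now gives
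\begin{equation}
\bar d(K_0+x)=1+\frac{1+G_1(K_0)}{2K_0}\,(x-x_0)+O(K_0^{-3/2}),\qquad|x|\le\ln^2K_0 .
\end{equation}
The slope is at least $1/(2K_0)$. Thus $\bar d-1$ changes sign between the points $x=x_0\pm C'K_0^{-1/2}$, for a suitable constant $C'$. Both points lie in the window if $K_1$ is large enough. This proves Eq.~(\ref{main}) for $K_0\ge K_1$.

If $K_0<K_1$, then $G_0(K)\ge\sqrt{K/K_1}$ for $K\ge K_1$. By Eq.~(\ref{dG}), $K_c$ is bounded by a constant. So are $K_0$ and $|x_0|$, and Eq.~(\ref{main}) holds after enlarging its constant.

For $H\equiv h$, the equation $G_0(K_0)=1$ says that $(h+\frac12)^2/K_0=w$. Then $G_j(K_0)=w^j$, and Theorem \ref{uniform} follows.

\section{Asymptotic scaling of $K_c$}\label{appC}
We prove Theorem \ref{universal}.

{\em Part (a).} For fixed $s>0$, Eq.~(\ref{dG}) gives
\begin{equation}\label{dT}
\bar d(L/s)=T(s)/\sqrt s+o(1).
\end{equation}
If $s<1$, choose $\epsilon>0$ with $s(1+2\epsilon)^2<1$. Markov's inequality gives $\PP(H\le(1+\epsilon)h)\ge\epsilon/(1+\epsilon)$. So, for large $h$,
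\[
T(s)\ge\frac\epsilon{1+\epsilon}\,\frac{h^{1-s(1+2\epsilon)^2}}{\sqrt{\pi\ln h}}\to\infty .
\]
Hence $K_c<L/s$ eventually, which proves $\limsup K_c/L\le1$.

If $\limsup T(s)\le1$ for every $s>1$, then Eq.~(\ref{dT}) gives $K_c>L/s$ eventually, so $K_c\sim L$. Conversely, let $K_c\sim L$ and $1<s'<s$. Then $\bar d(L/s')<1$ eventually. Since $T$ is decreasing, $\limsup T(s)\le\limsup T(s')\le\sqrt{s'}$. Now let $s'\downarrow1$.

{\em Part (b), lower bound.} Fix $s>1$, and choose $0<\epsilon<1/2$ with $s(1-\epsilon)^{2r}>1$. At $K=K_*/s$, which tends to infinity, we have
\[
\sqrt{2K/\pi}\le\min\Big\{h,\ \frac{h^r}{M\sqrt s}\Big\},\qquad e^{-Z/2}\le h^{-sH^2/h^2}.
\]
Split $G_0$ into the ranges $H\le\epsilon h$, $\epsilon h<H\le(1-\epsilon)h$ and $H>(1-\epsilon)h$. The first two have probabilities at most $M/[(1-\epsilon)h]^r$ and $M/(\epsilon h)^r$. Therefore
\begin{equation}
G_0(K_*/s)\le\frac1{\sqrt s\,(1-\epsilon)^r}+\epsilon^{-r}h^{-s\epsilon^2}+h^{1-s(1-\epsilon)^2}.
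\end{equation}
The first term is a constant below one, and the others tend to zero. By Eq.~(\ref{dG}), $K_c>K_*/s$ eventually.

{\em Part (b), extremal family.} For those $h$ with $K_*=L$, take the distribution on $\{\lfloor h\rfloor,\lceil h\rceil\}$ with mean $h$. Its $r$th absolute central moment is at most $1\le M$, and part (a) gives the matching upper bound.

For the remaining $h$, put $\eta_0=M/h^r$. Then $K_*=\pi/(2\eta_0^2)$, $\eta_0\ge1/h$ and $\eta_0\to0$. Let $\eta=\eta_0-(3\eta_0)^r\sim\eta_0$. Give mass $\eta$ to $H=0$. Place the rest on the integers adjacent to $h/(1-\eta)$, so that the mean is $h$. These integers are within $2h\eta_0+1\le3h\eta_0$ of $h$, whence
\[
\eta h^r\le\E|H-h|^r\le\eta h^r+(3h\eta_0)^r=M .
\]
For fixed $s>1$, the mass at zero alone gives
\[
G_0(sK_*)\ge\eta\sqrt{2sK_*/\pi}\;e^{-1/(8sK_*)}\to\sqrt s>1 .
\]
So $K_c<sK_*$ eventually, and $K_c\sim K_*$.

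Finally, Eq.~(\ref{sharp}) is equivalent to $K_*\sim L$. If $M$ is not $o(h^r)$, then Eq.~(\ref{sharp}) fails, and the extremal family for $\min\{M,h^{r-1/2}\}$ violates the law.

{\em Part (c).} Use $(H+\frac12)^2\ge h^2+2h(H-h)$ and the hypothesis with $\theta=2s\ln h/h$. This gives $T(s)\le Ch^{1-s+s^2v/L}\to0$ for $s>1$, so part (a) applies.

For the rounded Gaussian, the mean differs by $O(1)$ from that of the underlying Gaussian. The Gaussian tail estimate gives $\PP(H\le(1-c)h)=h^{-c+o(1)}$. Hence $T(s)\ge h^{1-c-s(1-c)^2+o(1)}$. This diverges for $1<s<1/(1-c)$, so the law fails by part (a).

\section{Finite times and the chaotic phase}\label{appD}
We begin with the tree argument of Refs.~\cite{DW,HN}. Trace the inputs of a site back through a fixed number of steps. The number of sites drawn is bounded in probability, so with probability $1-o(1)$ none is drawn twice. The neighborhood therefore converges in total variation to that of the root $o$ of a Galton--Watson tree $\mathcal T$. Each vertex of $\mathcal T$ has an independent pair $(k,H)$, and each edge has a uniform weight. On the tree, the state of $o$ at time $t$ depends on the initial state only at depth $t$.

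Give a site uniform inputs and flip each independently with probability $y$. Let $D(y)$ be the probability that its output changes. Then
\begin{equation}\label{Dbounds}
\E\big[ky(1-y)^{k-1}p_s(k,H)\big]\le D(y)\le\bar d\,y,\qquad D(y)\le B(y).
\end{equation}
The first bound counts the cases with exactly one flip. For the second, perform the flips one at a time; each changes the output with probability $p_s(k,H)$. For the third, regard the flipped inputs as free. In particular, $D(y)/y\to\bar d$ as $y\to0$. Define $y_0=1/2$ and $y_{t+1}=D(y_t)$.

\begin{lemma}\label{tree}
On $\mathcal T$, let $\tau$ be a trajectory with an independent uniform initial state. Then $\PP(\tau_o(t)\ne\sigma_o(t))=y_t$ in each of two cases: (i) $\sigma(t)=\tau(t+s)$ for a fixed $s\ge1$; (ii) $\sigma$ is a trajectory whose initial state, given the unweighted tree and its thresholds, is independent of the weights and $\tau(0)$.
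\end{lemma}

{\em Proof.} At $t=0$ the probability is $1/2$. Suppose that the pairs of values at the children of $o$ are independent, identically distributed, and disagree with probability $y$. After multiplication by the independent weights, the first values are uniform, and the second arise from them by independent flips of probability $y$. So the next values at $o$ disagree with probability $D(y)$. Induction proves (i), and also (ii) for uniform $\sigma(0)$.

For general $\sigma(0)$ and $t\ge1$, take a fresh uniform sign for each vertex at depth $t$. Multiply by it both initial values of that vertex and the weight of the edge to its parent. The root values at time $t$ are unchanged, and these initial values and weights are now independent and uniform. $\square$

\medskip
We now prove Theorem \ref{quenched}(a), using local magnetizations as in Derrida and Flyvbjerg \cite{DF}. Let $\bar d>1$. The function $B$ is continuous, $B(1)\le1$, and $B(u)>u$ for small $u>0$ by Eq.~(\ref{Dbounds}). So $u_*$ exists.

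Put $\mu_t=\E[\tau_o(t)\mid\mathcal T]$, where $\mathcal T$ includes weights and thresholds. Given $\mathcal T$, the variables $\tau_o(0),\tau_o(1),\dots$ are independent, because they depend on different depths. Lemma \ref{tree} gives $\E[\mu_t\mu_s]=1-2y_t$ for $s\ge t$, by case (i) if $s>t$ and case (ii) if $s=t$. Hence
\begin{equation}
\E(\mu_s-\mu_t)^2=2(y_t-y_s),\qquad s\ge t .
\end{equation}
Thus $y_t$ decreases to a limit $y_\infty$, and $\mu_t$ converges in $L^2$ to some $\mu$ with $\E\mu^2=1-2y_\infty$. All $y_t$ are positive by Eq.~(\ref{Dbounds}). If $y_\infty$ were zero, then $y_{t+1}/y_t\to\bar d>1$, a contradiction. So $u:=\PP(|\mu|<1)>0$.

Given $\mathcal T$, the number $\mu_{t+1}$ is the mean output of $o$ when its children $v$ are independent with means $\mu_{v,t}$. This is a polynomial relation, so it also holds for the limits $\mu$ and $\mu_v$. Consequently $|\mu|<1$ exactly when the output is non-constant with the children satisfying $|\mu_v|<1$ left free and the others fixed to $\mu_v$. The $\mu_v$ are independent copies of $\mu$, and the weights make the fixed inputs uniform. Therefore $u=B(u)$, and $u\ge u_*$.

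Along a subsequence, $\mu_t\to\mu$ almost surely. On the event $|\mu|<1$, conditional independence and the second Borel--Cantelli lemma show that $\tau_o$ takes both values infinitely often. Given $t$ and $\epsilon>0$, there is thus a finite $t'$ such that $\tau_o$ changes between times $t$ and $t'$ with probability at least $u_*-\epsilon$. This event involves a bounded depth. Hence $\liminf_NU_N(t)\ge u_*-\epsilon$, as required.

\section{Attractors in the ordered phase}\label{appE}
We prove Theorem \ref{quenched}(b). The plan is to show that every nearly fixed state lies in a small invariant subcube, and that this subcube then shrinks to bounded dimension.

For a state $x$ and a set of sites $J$, let $Q(x,J)$ be the {\em cube} of states that agree with $x$ outside $J$. Its dimension is $|J|$. Let $\Phi(Q)$ be the smallest cube containing $F(Q)$. Let $\Gamma_x(J)$ be the set of sites $i$ for which $F_i$ is non-constant on $Q(x,J)$, so that $\dim\Phi(Q(x,J))=|\Gamma_x(J)|$. Both $\Phi$ and $\Gamma_x$ preserve inclusion.

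We use one symmetry repeatedly: if $g$ permutes the coordinates and changes some of their signs, then $F\circ g$ has the same distribution as $F$. In particular, the distribution of $\Phi(Q)$ depends only on $R=\dim Q$. The dimension of $\Phi(Q)$ is a binomial variable $Y_R$ with $N$ trials.

A site of in-degree $k$ has exactly one input in a given set of size $R$ with probability at most $kR/N$. It has two or more with probability at most $\min\{kR/N,(kR/N)^2\}$. For $R\le\delta N$, therefore,
\[
\E Y_R\le R\,\E_{\rho_N}\big[k\,p_s(k,H)+k\min\{1,k\delta\}\big].
\]
Our assumptions make $k$ uniformly integrable under $\rho_N$, so this expectation converges to the one under $\rho$. Fix $b$ with $\bar d<b<1$. For every sufficiently small $\delta>0$ and all large $N$, we obtain
\begin{equation}\label{contract}
\E Y_R\le bR\qquad(R\le\delta N).
\end{equation}
Fix such a $\delta$. The first lemma extends to cubes the familiar count of fixed points; compare the moment calculations of Ref.~\cite{Marcus}.

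\begin{lemma}\label{cubes}
For large $N$ and $1\le R\le\delta N$, the expected number of cubes of dimension $R$ with $\Phi(Q)=Q$ is at most $(be^{1-b})^R$.
\end{lemma}

{\em Proof.} Fix one cube $Q_R$ of dimension $R$. By symmetry, the expected number is
\[
\sum_{\dim Q=R}\PP(\Phi(Q_R)=Q)=\PP(Y_R=R)\le b^R\,\E\,b^{-Y_R}\le b^Re^{(1/b-1)\E Y_R}.
\]
Now apply Eq.~(\ref{contract}). $\square$

\begin{lemma}\label{trap}
There is an $\epsilon>0$ such that the following holds with probability $1-o(1)$. For every state $x$ and set $\Delta$ with $|\Delta|\le\epsilon N$ and $F(x)\in Q(x,\Delta)$, there is a cube $Q\supseteq Q(x,\Delta)$ with $\dim Q\le\delta N$ and $F(Q)\subseteq Q$.
\end{lemma}

{\em Proof.} Put $R=\lfloor\delta N\rfloor$. Call $(x,\Delta)$ {\em good} if some set $J$ with $|J|\le R$ contains $\Delta\cup\Gamma_x(J)$, and {\em bad} otherwise. If the pair is good and $F(x)\in Q(x,\Delta)$, then $Q(x,J)$ is the required cube. Indeed, for $i\notin J$, the function $F_i$ is constant on it with value $F_i(x)=x_i$.

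First take $x=\one=(1,\dots,1)$ and a fixed $\Delta$. We expose one site at a time, as is done for bootstrap percolation \cite{JLTV}. View site $i$ as having $k_i$ weighted input slots, whose sources are assigned by a uniform injection. Reveal all degrees, thresholds and slot weights, but no sources. Then $\Gamma_\one(J)$ is determined by the set of slots fed by $J$.

Start with $J_0=\emptyset$. To form $J_{l+1}$, add the least element of $(\Delta\cup\Gamma_\one(J_l))\setminus J_l$. If this set is empty, add the least site outside $J_l$. In either case, reveal the slots fed by the added site. Given what has been revealed, the sites outside $J_l$ are exchangeable as sources. So the slots fed by $J_R$ are distributed like those fed by $\{1,\dots,R\}$, and $|\Gamma_\one(J_R)|$ is distributed like $Y_R$.

If $(\one,\Delta)$ is bad, then $(\Delta\cup\Gamma_\one(J_l))\setminus J_l$ is non-empty for every $l\le R$. Hence $\Delta\cup\Gamma_\one(J_R)$ strictly contains $J_R$. Let $\epsilon\le(1-b)\delta/2$. By Eq.~(\ref{contract}), $R-\epsilon N$ exceeds $\E Y_R$ by at least $(1-b)\delta N/4$ for large $N$. Hoeffding's inequality gives
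\begin{equation}
\PP\big((\one,\Delta)\text{ bad}\big)\le\PP(Y_R>R-\epsilon N)\le e^{-\gamma N},\qquad\gamma=(1-b)^2\delta^2/8 .
\end{equation}
Note that $\gamma$ does not depend on $\epsilon$.

Now we sum over $x$. Replacing each $c_{ij}$ by $c_{ij}x_j$ preserves the ensemble, and turns $F(x)$ and $\Gamma_x$ into $F(\one)$ and $\Gamma_\one$. Therefore
\begin{align}
\sum_x\PP\big(F(x)\in Q(x,\Delta),\ (x,\Delta)\text{ bad}\big)
&=\sum_x\PP\big(F(\one)\in Q(x,\Delta),\ (\one,\Delta)\text{ bad}\big)\nonumber\\
&=2^{|\Delta|}\,\PP\big((\one,\Delta)\text{ bad}\big).
\end{align}
The last step holds because exactly $2^{|\Delta|}$ states $x$ agree with $F(\one)$ outside $\Delta$. Summing over $|\Delta|\le\epsilon N$ bounds the failure probability by $(2e/\epsilon)^{\epsilon N}e^{-\gamma N}$. This tends to zero if $\epsilon$ is small enough. $\square$

\medskip
Let $\sigma$ and $\sigma'$ be the two given trajectories, and let $\tau$ start from an independent uniform state. Fix $t$. Let $\Delta$ be the set of sites at which at least one of $\tau(t+1)$, $\sigma(t)$ and $\sigma'(t)$ differs from $x=\tau(t)$. Lemma \ref{tree} and convergence to the tree give $\E|\Delta|\le(3y_t+o(1))N$. By Eq.~(\ref{Dbounds}), $y_t\le\bar d^{\,t}/2$.

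Lemma \ref{trap} holds for all pairs $(x,\Delta)$ at once, so it applies although our pair depends on the network. By Markov's inequality, with probability at least $1-3y_t/\epsilon-o(1)$ there is an invariant cube $Q$ of dimension at most $\delta N$ that contains $\tau(t)$, $\sigma(t)$ and $\sigma'(t)$. Thus $\limsup_NU_N(t)\le\delta+3y_t/\epsilon$. Letting $t\to\infty$ and then $\delta\to0$ proves the first claim.

Since $\Phi(Q)\subseteq Q$, the cubes $\Phi^j(Q)$ decrease to a cube $Q_\infty$ with $\Phi(Q_\infty)=Q_\infty$. As $\Phi^j(Q)$ contains $\sigma(t+j)$ and $\sigma'(t+j)$, both attractors lie in $Q_\infty$. Hence $n_\infty\le\dim Q_\infty\le\delta N$. Lemma \ref{cubes} now gives
\[
\limsup_{N\to\infty}\PP(n_\infty\ge n)\le\frac{3y_t}\epsilon+\sum_{R\ge n}(be^{1-b})^R .
\]
Letting $t\to\infty$ and then $b\downarrow\bar d$ proves Eq.~(\ref{tight}).

\section{Size of the jump at $K_c$}\label{appF}
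We prove Theorem \ref{quenched}(c). For $|u|\le1$, let $X_u$ be the difference of two independent Poisson variables with means $K(1+u)/2$ and $K(1-u)/2$, independent of $H$. Setting all free weighted inputs to $+1$ gives an input sum distributed like $X_u$. Setting them to $-1$ gives one distributed like $X_{-u}$. Since the rule is monotone in the weighted inputs,
\begin{equation}\label{BX}
B(u)=\PP(X_u>H)-\PP(X_{-u}>H).
\end{equation}
Differentiating with respect to the Poisson means yields
\[
B'(u)=\frac K2\big[\PP(X_u\in\{H,H+1\})+\PP(X_{-u}\in\{H,H+1\})\big].
\]
For $m\ge0$ and $|u|<1$,
\[
\PP(X_u=m)=(1+u)^m\sum_{j\ge0}(1-u^2)^j\omega_j,\qquad\omega_j=e^{-K}\frac{(K/2)^{2j+m}}{j!\,(j+m)!}.
\]
Here $\sum_j\omega_j=P_K(m)$ and $\sum_jj\omega_j=\frac K2P_K(m+1)\le\frac K2P_K(m)$. By Jensen's inequality, the sum over $j$ is at least $P_K(m)(1-u^2)^{K/2}$. Consequently
\begin{equation}\label{Bprime}
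B'(u)\ge(1-u^2)^{K/2}\,K\,\E\big[q_K(H)A_H(u)\big],\qquad A_m(u)=\frac{(1+u)^m+(1-u)^m}2 .
\end{equation}
The binomial expansion shows that $A_m(u)$ is at least one and is non-decreasing in $m$.

Let $h\to\infty$, with any choice of $K\in(K_c,2K_c]$. Theorem \ref{universal} gives $K_c\sim L$, so $K$ is of order $h^2/\ln h$. By Lemma \ref{kernel} and the moment hypothesis,
\[
K\,\E[q_K(H);\,H<0.9h]\le\sqrt{2K/\pi}\;\frac{\E|H-h|^r}{(0.1h)^r}\to0 .
\]
Since $\bar d>1$, thresholds $H\ge n:=\lceil0.9h\rceil$ eventually supply at least nine tenths of $\bar d$. With the weighted inequality of arithmetic and geometric means, this gives
\[
K\,\E[q_K(H)A_H]\ge\bar d\,(0.1+0.9A_n)\ge\bar d\,A_n^{0.9}.
\]
Write $u=\tanh\theta$, so that $A_n=\cosh(n\theta)/\cosh^n\theta$ and $1-u^2=\cosh^{-2}\theta$. Using $\ln\cosh\theta\le\theta^2/2$ in Eq.~(\ref{Bprime}), we find for large $h$ that
\begin{equation}\label{logB}
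\ln\frac{B'(u)}{\bar d}\ge0.9\ln\cosh(0.9h\theta)-\frac{(K+h)\theta^2}2 .
\end{equation}

Put $\theta_1=1.5h/(K+h)$ and $u_1=\tanh\theta_1$. Since $\ln\cosh y\ge y-\ln2$, the right side of Eq.~(\ref{logB}) at $\theta_1$ is at least $0.09h^2/(K+h)-\ln2$. This is positive for large $h$. The function $y^{-2}\ln\cosh y$ is decreasing for $y>0$, so the right side is positive on all of $(0,\theta_1]$. As $B(0)=0$, it follows that $B(u)\ge\bar d\,u>u$ on $(0,u_1]$. Hence $u_*>u_1$.

Finally, $X_{\pm u_1}$ has mean $\pm Ku_1\sim\pm1.5h$ and variance $K=o(h^2)$, while $H/h\to1$ in probability. Equation (\ref{BX}) and Chebyshev's inequality give $B(u_1)\to1$. Since $B$ is increasing, $u_*=B(u_*)\ge B(u_1)\to1$.

\end{document}
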